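# Few-Domain Causal Representation Learning via Generic Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latents whose distribution is stable across domains can be separated from the rest by an autoencoder that enforces this stability. For nonlinear additive noise models with $d$ latents and multi-node imperfect interventions, Ahuja, Mansouri and Wang proved this with probability $1-\delta$ from order $d^2\log(d/\delta)$ domains. We show that their learner succeeds with probability one from $d$ Gaussian interventions on the unstable block, and that $d-3$ such interventions can fail. We then reach the minimum of two domains in two ways: by enforcing invariance on reweighted versions of the data, or by letting the interventions perturb the shape of the noise. In both cases it suffices that each unstable node is targeted once. Finally, for arbitrary continuous mixing and no causal graph, two generic domains rule out every spurious invariant feature computed by a ReLU network of any size.

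## 1 Introduction

Causal representation learning seeks the variables that generate high-dimensional data (Schölkopf et al., 2021). Data from several domains make this possible, but each domain may cost an experiment. The number of domains that a guarantee requires therefore decides where it can be used.

Ahuja, Mansouri and Wang (2024), henceforth AMW, proposed to recover the *stable* latents by forcing part of an autoencoder's code to have the same distribution in every domain. Their main result on multi-node interventions (their Theorem 3) allows arbitrary nonlinear mechanisms. It assumes Gaussian noise, two terminal nodes, and random pairs of targets, with more than $(2d-1)\log(d/\delta)$ domains *per unstable node*. The proof waits until every node has been paired with a terminal node while both variances move in the same direction, so that the two changes cannot cancel. We instead bound how many cancellations a single feature can achieve.

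**Contributions.** Let $\mathcal S$ and $\mathcal U$ index the stable and unstable latents. Assuming finite second moments, we prove the following.

- For the learner of AMW and any DAG, a counting condition on the targets gives identification with probability one (Theorem 2). When all of $\mathcal U$ is targeted, $d$ interventional domains suffice under marginal invariance and $|\mathcal U|+1$ under joint invariance. These counts are within two and within one of optimal, respectively (Theorem 3).
- A new variance constraint removes the dependence on $d$ (Theorem 4). For a class of models containing that of AMW, it is enough that each unstable node is targeted once. In particular, **one interventional domain suffices**.
- The original constraint achieves the same count if the noise laws receive an arbitrarily small random perturbation (Theorem 5).
- Without a causal graph, $d+1$ domains suffice for support invariance (Theorem 6). Two suffice for marginal invariance under general mixing (Theorem 7).

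## 2 Related Works

Several works after AMW treat unknown multi-node interventions. Varıcı et al. (2024) identify linearly mixed latents up to ancestors from soft interventions with $d$ linearly independent target vectors. Lee et al. (2026) need $O(\log d)$ domains for linear causal models with interventions that remove the targeted mechanisms. Cao et al. (2026) need $\lceil\log_2(d+1)\rceil$ for nonlinear models, given paired observations of the same unit. These works aim at individual latents. We aim at the stable block, using unpaired data and imperfect interventions.

Constant numbers of domains have appeared in two forms. First, Timilsina et al. (2024) identify a shared block from two linear mixtures, *assuming* that the two laws can be told apart along every wrong subspace. Kong et al. (2022) and Yao et al. (2025) make related assumptions for nonlinear mixing. We prove non-cancellation properties of this kind from a model of the interventions. Second, Montagna (2026) recovers the graph of observed variables from three domains by comparing log-density Hessians at one point, for smooth mechanisms and Gaussian noise. Theorem 4 also uses density ratios, but needs neither smoothness nor Gaussianity.

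Stationary subspace analysis counts the domains needed to exclude spurious stable directions when means and covariances are generic (von Bünau et al., 2009; Király et al., 2012). In our setting only the noise laws are generic, and the mechanisms may be chosen adversarially.

Our proofs borrow several ideas. Isolating the noise of the last relevant node comes from AMW. The dimension count follows Sontag (2002) and Sauer et al. (1991); see also Amir et al. (2023) and Alberti et al. (2026). Geometric paths between distributions are standard in Monte Carlo methods (Gelman and Meng, 1998), and our use of them is motivated by the theorem of Basu (1955).

**Table 1.** Interventional domains that suffice to separate the stable latents. Our counts are for interventions on all of $\mathcal U$ and hold with probability one.

| Interventions | Mixing | Invariance | Domains | Result |
|---|---|---|---|---|
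| Gaussian variances, random pairs | Polynomial | Marginal | $O(d^2\log(d/\delta))$ | AMW |
| Gaussian variances | Polynomial | Marginal | $d$ | Theorem 2(a) |
| Gaussian variances | Polynomial | Joint | $\lvert\mathcal U\rvert+1$ | Theorem 2(b) |
| Exponential family, including Gaussian variances | Polynomial | Interpolated variance | $1$ | Theorem 4 |
| Perturbed noise laws | Polynomial | Marginal | $1$ | Theorem 5 |
| Shifted compact supports | Polynomial | Support | $d$ | Theorem 6 |
| Perturbed conditional law | Continuous | Marginal | $1$ | Theorem 7 |

## 3 Unsupervised Causal Representation Learning from Few Domains

**Problem statement.** In domain $j\in[k]$, a latent vector $z\in\mathbb R^d$ has law $P_j$, and we observe $x=g(z)$ for an injective $g$. Write $z=(z_{\mathcal S},z_{\mathcal U})$, with both blocks nonempty. Let $\mathcal Z$ be the union of the supports, and let $\mathcal X=g(\mathcal Z)$. An *autoencoder* is a pair $(f,h)$ such that
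$$h\circ f(x)=x\qquad\text{for all }x\in\mathcal X, \tag{1}$$
with code $\hat z=f(x)\in\mathbb R^d$. It achieves *block-affine identification* on $\hat{\mathcal S}\subseteq[d]$ if $\hat z_{\hat{\mathcal S}}=Dz_{\mathcal S}+e$ on $\mathcal Z$, for some matrix $D$ and vector $e$.

Except in Theorem 7, we use the same mixing model as AMW.

**Assumption 1 (Polynomial mixing).** The set $\mathcal Z$ has nonempty interior, and $g(z)=G\,m_p(z)$. Here $m_p(z)$ lists the monomials of degree at most $p$, and $G$ has full column rank.

**Constraint 1 (Polynomial decoder).** The decoder has the form $h(\hat z)=H\,m_p(\hat z)$, and $f(\mathcal X)$ has nonempty interior.

**Theorem 1 (Ahuja et al., 2023).** *Under Assumption 1, every autoencoder satisfying Constraint 1 has $\hat z=Az+c$ on $\mathcal Z$, with $A$ invertible.*

In this setting the matrix $D$ has full row rank. Block-affine identification thus forces $|\hat{\mathcal S}|\le|\mathcal S|$, and it recovers all of $z_{\mathcal S}$ when equality holds.

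**Invariance constraints.** AMW use the first constraint below in their theorems and the second in their MMD penalty.

**Constraint 2 (Marginal invariance).** For each $i\in\hat{\mathcal S}$, the law of $\hat z_i$ is the same in all domains.

**Constraint 3 (Joint invariance).** The law of $\hat z_{\hat{\mathcal S}}$ is the same in all domains, and $|\hat{\mathcal S}|\ge|\mathcal S|$.

The size condition holds automatically if the learner takes the largest feasible $\hat{\mathcal S}$.

### 3.1 Acyclic Structural Causal Models

Suppose that the latents follow a DAG, with
$$z_i=q_i(z_{\mathrm{Pa}(i)})+\varrho_i,\qquad i\in[d]. \tag{2}$$
The $q_i$ are arbitrary Borel functions, and the noises $\varrho_i$ are independent. Domain 1 is observational. Domain $j\ge2$ changes the noise laws on a target set $I_j\subseteq\mathcal U$, which the learner does not know.

**Assumption 2 (Causal model).** The latents follow (2), every child of a node in $\mathcal U$ lies in $\mathcal U$, and $z$ has finite second moments in each domain.

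AMW state no moment condition, but their proof uses moment generating functions of linear combinations of the latents.

Probabilities below refer to the draw of the interventions, with the mechanisms, targets and domain 1 held fixed. Random targets and random observational variances are covered by conditioning. The exceptional event never depends on the autoencoder.

**Assumption 3 (Gaussian interventions).** In domain $j$, $\varrho_i\sim N(0,\theta_i^{(j)})$, where $\theta_i^{(j)}=\theta_i^{(1)}>0$ for $i\notin I_j$. The new variances $(\theta_i^{(j)})_{j\ge2,\,i\in I_j}$ have a joint density.

For $T\subseteq\mathcal U$, let $N(T)$ be the number of domains whose targets meet $T$. The targets have *surplus* $\kappa$ if
$$N(T)\ge|T|+\kappa\qquad\text{for every nonempty }T\subseteq\mathcal U.$$
Surplus zero is Hall's matching condition.

**Theorem 2 (Gaussian multi-node interventions).** *Under Assumptions 1–3, the following hold with probability one.*

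*(a) If the targets have surplus $|\mathcal S|$, every autoencoder satisfying Constraints 1 and 2 achieves block-affine identification.*

*(b) If the targets have surplus $1$, every autoencoder satisfying Constraints 1 and 3 achieves block-affine identification.*

All proofs are in the Appendix. The design of AMW devotes $t$ domains to each unstable node, so $N(T)\ge t|T|$. Hence $t=|\mathcal S|+1$ suffices for their learner, and $t=2$ suffices under joint invariance. Their theorem needs $t>(2d-1)\log(d/\delta)$, requires terminal nodes, and allows failure with probability $\delta$.

If every $I_j=\mathcal U$, the conditions of Theorem 2 become $k-1\ge d$ and $k-1\ge|\mathcal U|+1$. The next result shows that both are nearly exact.

**Theorem 3 (Lower bounds).** *Suppose Assumptions 1 and 3 hold. Let the stable noise variances equal one, and draw the observational and new variances of the unstable nodes i.i.d. from any density. In each case below, with positive probability some autoencoder satisfies Constraint 1 and the stated constraint but fails block-affine identification.*

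*(a) Constraint 3, and hence Constraint 2, for any linear mechanisms satisfying Assumption 2, whenever $N(T)<|T|$ for some $T$. This includes every design with $k-1<|\mathcal U|$.*

*(b) Constraint 2, for suitable mechanisms satisfying Assumption 2, whenever $|\mathcal S|,|\mathcal U|\ge2$, every $I_j=\mathcal U$, and $k-1\le d-3$.*

In part (b), the coefficients of the *stable* latents cancel the interventions. Marginal invariance can therefore need $d-2$ interventional domains even when only two latents are unstable.

**Interpolating between domains.** To get below these bounds with the same data, the constraint must change. Let $R_j(x)$ be the density ratio of domain $j$ to domain 1, and define
$$dP_{j,s}=\frac{R_j^{\,s}\,dP_1}{\mathbb E_1[R_j^{\,s}]},\qquad s\in[0,1]. \tag{3}$$
The observed distributions determine these reweightings. Since $R_j$ factorizes over the targeted noises, each $P_{j,s}$ is again an intervention on $I_j$ in the same causal model. Two domains thus supply a continuum of further domains.

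**Constraint 4 (Interpolated variance invariance).** For each $i\in\hat{\mathcal S}$ and $j\ge2$, the variance of $\hat z_i$ under $P_{j,s}$ does not depend on $s$.

**Assumption 4 (Exponential-family interventions).** For $i\in\mathcal U$, let $\mu_i$ be the observational noise law. Let $\mu_{i,\eta}\propto e^{\eta^\top\tau_i}\mu_i$ for a finite-dimensional statistic $\tau_i$. The parameter $\eta$ ranges over an open convex set $E_i\ni0$ on which $\int(1+\varrho^2)e^{\eta^\top\tau_i(\varrho)}d\mu_i<\infty$. The variance $v_i(\eta)$ of $\mu_{i,\eta}$ is not a polynomial in $\eta$. In domain $j$, node $i\in I_j$ has noise law $\mu_{i,\eta_i^{(j)}}$, and these parameters have a joint density.

Assumption 3 is the case $\tau_i=-\varrho^2/2$, with $v_i(\eta)=(1/\theta_i^{(1)}+\eta)^{-1}$. Laplace scales, Gamma rates, and joint changes of Gaussian mean and variance also qualify. Pure Gaussian mean shifts must be excluded. If one domain shifts two independent Gaussian latents, the combination orthogonal to the shift is invariant along the whole path (3).

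**Theorem 4 (Two domains via interpolation).** *Suppose Assumptions 1, 2 and 4 hold and $\bigcup_jI_j=\mathcal U$. With probability one, every autoencoder satisfying Constraints 1 and 4 achieves block-affine identification. In particular, $k=2$ suffices when $I_2=\mathcal U$.*

The condition on the targets cannot be weakened. With linear mechanisms, the noise of an untargeted node in $\mathcal U$ is a linear function of $z$ that is invariant in every domain and every interpolant. In the design of AMW, the condition holds with $t=1$.

**Perturbing the shape of the noise.** Theorem 3 exploits interventions that stay exactly Gaussian. To model a small departure, fix any $\varepsilon\in(0,1/4]$. Let $\phi_1,\phi_2,\dots$ enumerate the sines and cosines with rational frequency vectors on the relevant Euclidean space. A *random coefficient sequence* consists of independent variables $\xi_n$, each uniform on $[-\varepsilon2^{-n},\varepsilon2^{-n}]$.

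**Assumption 5 (Perturbed interventions).** For each $j\ge2$ and $i\in I_j$, fix any non-atomic law $\nu=\nu_i^{(j)}$. The noise law of node $i$ in domain $j$ is
$$\Big(1+\sum_n\xi_n\big(\phi_n-\textstyle\int\phi_n\,d\nu\big)\Big)\,\nu,$$
with an independent random coefficient sequence for each pair $(i,j)$.

**Theorem 5 (Two domains via marginal invariance).** *Suppose Assumptions 1, 2 and 5 hold and $\bigcup_jI_j=\mathcal U$. With probability one, every autoencoder satisfying Constraints 1 and 2 achieves block-affine identification.*

The learner here is exactly that of AMW. The laws $\nu_i^{(j)}$ may be chosen adversarially, and the perturbation multiplies each by a density within $2\varepsilon$ of one.

### 3.2 General Distributions

We now drop the causal model, starting with support invariance.

**Assumption 6 (Shifted supports).** The support of $P_j$ is $K_j+(0,b_j)$, where the $K_j$ are fixed compact sets and $b_j\in\mathbb R^{\mathcal U}$. We have $b_1=0$, and $(b_2,\dots,b_k)$ has a joint density. Each stable coordinate has the same minimum and maximum on all $K_j$.

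**Constraint 5 (Support invariance).** For each $i\in\hat{\mathcal S}$, the minimum and maximum of $\hat z_i$ are the same in all domains.

**Theorem 6 (Compact supports).** *Suppose Assumptions 1 and 6 hold and $k\ge d+1$. With probability one, every autoencoder satisfying Constraints 1 and 5 achieves block-affine identification.*

Under their own variability conditions, AMW use up to $2^{d+1}$ domains for general supports and $d+1$ for polytopes. Random shifts give the smaller count for every compact shape.

**General mixing.** We finally replace the polynomial model by a restriction that only asks the encoder to have finitely many parameters.

**Assumption 7 (Perturbed conditional law).** The map $g$ is continuous and $k=2$. There are an open convex set $\mathcal O\subseteq\mathbb R^d$ with $P_1(\mathcal O)=1$ and a law $Q$ whose density is positive exactly on $\mathcal O$. Under $P_1$ and $Q$, the block $z_{\mathcal S}$ has the same law and $\mathbb E\|x\|<\infty$. For a random coefficient sequence,
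$$P_2=\Big(1+\sum_n\xi_n\big(\phi_n(z)-\mathbb E_Q[\phi_n\mid z_{\mathcal S}]\big)\Big)\,Q.$$

The perturbation changes only the conditional law of $z_{\mathcal U}$ given $z_{\mathcal S}$. The choice $Q=P_1$ is allowed.

**Constraint 6 (Finitely parameterized encoder).** The encoder belongs to a countable union, fixed before $\xi$ is drawn, of families $\{f_w:w\in\mathbb R^m\}$ of continuous maps. In each family, for $w,w'$ in any bounded set,
$$\|f_w(x)-f_{w'}(x)\|\le C(1+\|x\|)\|w-w'\|,$$
where $C$ may depend on the family and the set.

The class of all ReLU networks, of all widths and depths, satisfies this constraint.

**Theorem 7 (Two domains under general mixing).** *Under Assumption 7, with probability one every autoencoder satisfying Constraints 2 and 6 has $\hat z_{\hat{\mathcal S}}=u(z_{\mathcal S})$ on $\mathcal O$, for some function $u$. If also $|\hat{\mathcal S}|=|\mathcal S|$ and $f\circ g(\mathcal O)$ is convex, then $u$ is injective.*

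A solution with $\hat{\mathcal S}=\mathcal S$ exists whenever the encoder class contains a left inverse of $g$.

For general mixing, AMW exclude a parametric class of spurious features that have a fixed margin, using a number of domains exponential in the number of parameters. Theorem 7 excludes every spurious feature in the class with two domains. It uses a stronger invariance and a different model of the domains, so it does not formally contain their result.

The perturbation must be allowed to depend on $z_{\mathcal S}$. Suppose $z_{\mathcal S}\sim N(0,I_2)$ is independent of $z_{\mathcal U}$ in every domain. Rotating $z_{\mathcal S}$ by an angle that depends on $z_{\mathcal U}$ then gives a spurious invariant feature, however many domains there are.

## 4 Learning with Interpolated Domains

Constraint 4 fits the two-stage procedure of AMW. The first stage learns a code $\tilde z$ that is affine in $z$. The odds of the Bayes classifier between equally weighted domains $j$ and 1 equal $R_j$. Reweighting domain 1 by $R_j^{\,s}$ gives the covariance matrix $\Sigma_j(s)$ of $\tilde z$ under $P_{j,s}$.

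The second stage learns an invertible linear map with rows $a_i$, using the penalty
$$\sum_{i\in\hat{\mathcal S}}\sum_{j\ge2}\int_0^1\Big(a_i^\top\big(\Sigma_j(s)-\Sigma_j(0)\big)a_i\Big)^2\,ds .$$
Since $\Sigma_j$ is continuous, the penalty vanishes exactly when Constraint 4 holds. It requires no knowledge of the graph, the targets or the noise family. We have not evaluated it empirically.

## 5 Conclusions

Under Gaussian interventions, matching the observed distributions needs a number of domains linear in the dimension. For interventions on the whole unstable block, we determined this number to within two for marginal invariance and to within one for joint invariance. Closing these gaps remains open. Two domains suffice once the learner uses the interpolants (3), or once the interventions are generic in shape. All of these results concern exact invariance at the population level, and we give no finite-sample rates.

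## References

- Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. (2023). Interventional causal representation learning. *ICML*.
- Ahuja, K., Mansouri, A., and Wang, Y. (2024). Multi-domain causal representation learning via weak distributional invariances. *AISTATS*. arXiv:2310.02854.
- Alberti, G. S., Poletti, D., Sanna, S., and Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
- Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Bárány, I. (1982). A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40.
- Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā*, 15.
- Cao, H., Hao, Z., You, Z., Guo, L., and Li, T. (2026). Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642.
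- Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statistical Science*, 13.
- Király, F., von Bünau, P., Meinecke, F., Blythe, D., and Müller, K.-R. (2012). Algebraic geometric comparison of probability distributions. *JMLR*, 13.
- Kong, L., et al. (2022). Partial disentanglement for domain adaptation. *ICML*.
- Lee, I., Jin, T., and Aragam, B. (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Montagna, F. (2026). On the identifiability of causal graphs with the invariance principle. *ICLR*. arXiv:2510.13583.
- Sauer, T., Yorke, J., and Casdagli, M. (1991). Embedology. *Journal of Statistical Physics*, 65.
- Schölkopf, B., et al. (2021). Toward causal representation learning. *Proceedings of the IEEE*, 109.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12.
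- Timilsina, S., Shrestha, S., and Fu, X. (2024). Identifiable shared component analysis of unpaired multimodal mixtures. *NeurIPS*. arXiv:2409.19422.
- Varıcı, B., Acartürk, E., Shanmugam, K., and Tajer, A. (2024). Linear causal representation learning from unknown multi-node interventions. *NeurIPS*. arXiv:2406.05937.
- von Bünau, P., Meinecke, F., Király, F., and Müller, K.-R. (2009). Finding stationary subspaces in multivariate time series. *Physical Review Letters*, 103.
- Yao, D., Rancati, D., Cadei, R., Fumero, M., and Locatello, F. (2025). Unifying causal representation learning with the invariance principle. *ICLR*. arXiv:2409.02772.

# Appendix

## A Theorems and Proofs

In Theorems 2, 4, 5 and 6 the constraints are feasible: take $f=g^{-1}$, $h=g$ and $\hat{\mathcal S}=\mathcal S$. By Theorem 1, each coordinate of any solution equals $a^\top z$ plus a constant. It remains to show that the relevant constraint forces $a_{\mathcal U}=0$.

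Call $a$ *invariant* if $a^\top z$ has the same law in all domains. Let $\Psi$ be the countable set of functions $\cos(\omega\,\cdot)$ and $\sin(\omega\,\cdot)$ with $\omega\in\mathbb Q$. Integrals of these functions determine a finite signed or complex measure on $\mathbb R$, and the same holds for their analogues on $\mathbb R^d$. The failure events below are projections of Borel sets. They are therefore universally measurable, and Fubini's theorem applies to them.

Under Assumption 2, number the nodes topologically with $\mathcal S$ first. If $a_{\mathcal U}\neq0$, the last index $\ell$ with $a_\ell\ne0$ lies in $\mathcal U$. After scaling so that $a_\ell=1$,
$$a^\top z=\varrho_\ell+B_a,\qquad B_a=q_\ell(z_{\mathrm{Pa}(\ell)})+\sum_{i<\ell}a_iz_i. \tag{4}$$
The term $B_a$ is a function of $\varrho_1,\dots,\varrho_{\ell-1}$, so it is independent of $\varrho_\ell$.

**Lemma 1.** *Let $\Omega\subseteq\mathbb R^n$ be open. Let $F:\mathbb R^m\times\Omega\to\mathbb R^{m+1}$ be locally Lipschitz, with continuous partial Jacobian $D_\theta F$. Then*
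$$\{\theta\in\Omega:\ F(w,\theta)=0\text{ and }\operatorname{rank}D_\theta F(w,\theta)=m+1\text{ for some }w\}$$
*is Lebesgue null.*

*Proof.* At such a point $(w,\theta)$, split $\theta=(\theta',\theta'')$ so that $D_{\theta'}F$ is square and invertible. By continuity of this matrix, there are a box around the point and a constant $c>0$ such that, on the box,
$$\|F(w,\theta'_1,\theta'')-F(w,\theta'_2,\theta'')\|\ge c\|\theta'_1-\theta'_2\|.$$
Any two zeros of $F$ in the box therefore satisfy
$$c\|\theta'_1-\theta'_2\|\le\|F(w_2,\theta'_2,\theta''_2)-F(w_1,\theta'_2,\theta''_1)\|\le C\big(\|w_1-w_2\|+\|\theta''_1-\theta''_2\|\big).$$
On these zeros, $\theta$ is thus a Lipschitz function of $(w,\theta'')\in\mathbb R^{n-1}$. A Lipschitz image of a subset of $\mathbb R^{n-1}$ is null in $\mathbb R^n$. Countably many boxes cover all the points in question. ∎

### A.1 Gaussian Interventions

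**Proof of Theorem 2.**

*Step 1: few directions are insensitive to many nodes.* Let $T(a)$ be the set of $i\in\mathcal U$ such that the law of $a^\top z$ is not constant as $\theta_i$ ranges over $(0,\infty)$, with the other variances at their observational values. For $T\subseteq\mathcal U$, let $L_T$ be the set of $a$ for which this family of laws is tight for every $i\in\mathcal U\setminus T$.

Sums of tight families of random variables are tight, so $L_T$ is a linear subspace. A constant family is tight, so $a\in L_{T(a)}$.

Let $a$ be as in (4). Conditioning on $B_a$ gives, for every $M>0$,
$$\mathbb P(|a^\top z|\le M)\le \frac{2M}{\sqrt{2\pi\theta_\ell}}\longrightarrow0\qquad\text{as }\theta_\ell\to\infty.$$
Hence $\ell\in T(a)$, and $\ell\in T$ whenever $a\in L_T$. It follows that no nonzero vector of $L_T$ vanishes on $\mathcal S\cup T$. The map $a\mapsto a_{\mathcal S\cup T}$ is therefore injective on $L_T$. For $i\in\mathcal S$, put $L_{T,i}=\{a\in L_T:a_{\mathcal S}\in\mathbb Re_i\}$. We obtain
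$$\dim L_T\le|T|+|\mathcal S|,\qquad \dim L_{T,i}\le|T|+1. \tag{5}$$

*Step 2: regularity.* Fix a domain $j$ with $I_j\neq\emptyset$. For $\vartheta\in(0,\infty)^{I_j}$, let $\mathbb E_\vartheta$ use the variances $\vartheta$ on $I_j$ and the observational variances elsewhere. For $\psi\in\Psi$, set
$$G_{j,\psi}(a,\vartheta)=\mathbb E_\vartheta\,\psi(a^\top z)-\mathbb E_1\,\psi(a^\top z).$$
The first term integrates a bounded function of the noises against a Gaussian density. So $G_{j,\psi}$ is real analytic in $\vartheta$ on the whole orthant.

The set $\{\vartheta:\mathbb E_\vartheta\|z\|<\infty\}$ is closed under decreasing coordinates, because a centered Gaussian density is bounded by a multiple of any wider one. Its boundary therefore meets each line parallel to $(1,\dots,1)$ at most once, and is null. By Assumptions 2 and 3, the drawn vector $\vartheta_j$ lies almost surely in the interior $\Omega_j$ of this set.

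Locally in $\Omega_j$, each $\vartheta$-derivative of the noise density is bounded by a multiple of the noise density at a slightly larger point of $\Omega_j$. Also, $\psi$ is bounded and
$$|\psi(a^\top z)-\psi(a'^\top z)|\le C\|a-a'\|\,\|z\|.$$
Consequently every derivative $\partial_\vartheta^\alpha G_{j,\psi}$ is locally Lipschitz on $\mathbb R^d\times\Omega_j$.

*Step 3: counting.* Fix $\ell\in\mathcal U$, a nonempty $T\subseteq\mathcal U$, and a subspace $L$ with $\dim L\le N(T)$. We claim that almost surely no invariant $a\in L$ has $a_\ell=1$ and $T(a)=T$.

If the set $\{a\in L:a_\ell=1\}$ is nonempty, it is an affine space of dimension $m=\dim L-1$. Fix a set $J$ of $m+1$ domains whose targets meet $T$. Suppose that $a$ violates the claim, and let $j\in J$.

Since $I_j$ meets $T(a)$, there is $\psi_j\in\Psi$ with $G_{j,\psi_j}(a,\cdot)\not\equiv0$. This analytic function vanishes at $\vartheta_j$ by invariance, and it does so to finite order. Hence some multi-index $\alpha_j$ satisfies
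$$\partial_\vartheta^{\alpha_j}G_{j,\psi_j}(a,\vartheta_j)=0,\qquad \nabla_\vartheta\,\partial_\vartheta^{\alpha_j}G_{j,\psi_j}(a,\vartheta_j)\neq0.$$

Thus $F=(\partial_\vartheta^{\alpha_j}G_{j,\psi_j})_{j\in J}$ vanishes at $(a,(\vartheta_j)_{j\in J})$. Its Jacobian in the variances has rank $m+1$, since its rows are nonzero and have disjoint supports. By Step 2 and Lemma 1, $(\vartheta_j)_{j\in J}$ lies in a null set that depends only on $(\psi_j,\alpha_j)_{j\in J}$. There are countably many such choices, which proves the claim.

*Step 4: conclusion.* For (a), the surplus condition and (5) give $\dim L_T\le N(T)$. Apply Step 3 with $L=L_T$, for all $T$ and $\ell$. Any $a$ with $a_{\mathcal U}\ne0$ has $T(a)\neq\emptyset$ and lies in $L_{T(a)}$. So almost surely no such $a$ is invariant.

For (b), apply Step 3 to all the spaces $L_{T,i}$. Almost surely there is no invariant $a$ with $a_{\mathcal U}\neq0$ whose block $a_{\mathcal S}$ has at most one nonzero entry.

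Let $V$ be the span of the rows of $A$ indexed by $\hat{\mathcal S}$. By Constraint 3, every vector of $V$ is invariant and $\dim V\ge|\mathcal S|$. The map $a\mapsto a_{\mathcal S}$ is injective on $V$, since a nonzero vector in its kernel is of the excluded type. It is therefore a bijection onto $\mathbb R^{\mathcal S}$. The preimages of the coordinate vectors form a basis of $V$, and each must have $a_{\mathcal U}=0$. ∎

### A.2 Lower Bounds

In the setting of Theorem 3, let $\Delta_i=(\theta_i^{(j)}-\theta_i^{(1)})_{j=2}^k$ for $i\in\mathcal U$. These random vectors are independent.

We use the colorful Carathéodory theorem (Bárány, 1982): if each of $n+1$ finite subsets of $\mathbb R^n$ has $0$ in its convex hull, then one can select a point from each so that $0$ lies in the convex hull of the selection.

**Lemma 2.** *Let $\Pi:\mathbb R^{k-1}\to\mathbb R^n$ be linear, and let $T\subseteq\mathcal U$ have $|T|>n$. With positive probability, $\sum_{i\in T}\beta_i\Pi\Delta_i=0$ for some nonzero $\beta\ge0$.*

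*Proof.* We may assume $|T|=n+1$. The vector $\Delta_i$ is supported on $\{j:i\in I_j\}$. Every strict sign pattern on that set has positive probability, because all orderings of i.i.d. continuous draws are equally likely.

Take $2^{k-1}$ independent copies of each $\Delta_i$. With positive probability, for every $i$ the copies realize all these patterns. No linear functional is then positive on all copies of $\Delta_i$. So their convex hull contains $0$, and so does its image under $\Pi$.

On this event, Bárány's theorem selects one copy for each $i$ such that the images have $0$ in their convex hull. There are finitely many selections, so some fixed selection succeeds with positive probability. That selection has the law of $(\Delta_i)_{i\in T}$. ∎

**Proof of Theorem 3.** In each case we find an invariant $Y=a^\top z$ with $a_{\mathcal U}\ne0$. Complete $(z_{\mathcal S},Y)$ to an invertible linear map $Az$. Then $f=Ag^{-1}$ and $h=g\circ A^{-1}$ satisfy (1) and Constraint 1, and the block $\hat z_{\hat{\mathcal S}}=(z_{\mathcal S},Y)$ is not a function of $z_{\mathcal S}$.

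*(a)* Apply Lemma 2 with $\Pi$ the projection onto the $N(T)$ domains that meet $T$. With positive probability, $\sum_{i\in T}\beta_i\Delta_i=0$ for some nonzero $\beta\ge0$. Put $Y=\sum_{i\in T}\sqrt{\beta_i}\,\varrho_i$.

Since the mechanisms are linear, $Y=a^\top z$. The last nonzero index of $a$ is that of $\beta$, so $a_{\mathcal U}\neq0$. The variable $Y$ is a centered Gaussian with the same variance in all domains, and it is independent of $z_{\mathcal S}$. Hence $(z_{\mathcal S},Y)$ is jointly invariant.

*(b)* Removing domains only removes constraints, so assume $k-1=d-3$. Label the stable nodes $0,1,\dots,r$, where $r=|\mathcal S|-1$. Choose two distinct unstable nodes $v$ and $\ell$.

*Step 1: a density that dominates its derivatives.* Let $\lambda(y)=e^{-|y|}/2$, let $\varphi$ be the standard normal density, and put $\pi=\lambda*\varphi$. We have
$$e^{-|y'|}\lambda(y)\le\lambda(y-y')\le e^{|y'|}\lambda(y).$$
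Also, $\varphi^{(n)}=(-1)^n\mathrm{He}_n\varphi$, where the Hermite polynomials satisfy $\int\mathrm{He}_n^2\,\varphi=n!$. By Cauchy–Schwarz,
$$|\pi^{(n)}|\le K\sqrt{n!}\;\pi\quad\text{for all }n\ge0,\qquad K=\frac{\big(\int e^{2|y|}\varphi\big)^{1/2}}{\int e^{-|y|}\varphi}. \tag{6}$$

*Step 2: the mechanisms.* For $\zeta\in\mathbb R^r$ and $w,y\in\mathbb R$, define
$$D(\zeta,w\mid y)=\sum_{n\in\mathbb N_0^r}\frac{\epsilon^{|n|}}{n!}\cos\!\Big(y\sqrt{\textstyle\sum_m mn_m}\Big)\,\pi^{(|n|)}(w)\prod_{m=1}^r\pi^{(n_m)}(\zeta_m),$$
where $|n|=\sum_m n_m$ and $n!=\prod_m n_m!$.

By (6) and the bound $|n|!/n!\le r^{|n|}$, the term indexed by $n$ is in absolute value at most $K^{r+1}(\epsilon\sqrt r)^{|n|}$ times the term $n=0$. Fix $\epsilon>0$ so small that these factors sum to at most $1/2$ over $n\neq0$. Then $D$ lies between $1/2$ and $3/2$ times $\pi(w)\prod_m\pi(\zeta_m)$. Integrating in $w$ removes every term with $n\ne0$. So $D(\cdot\mid y)$ is a probability density whose $\zeta$-marginal is $\prod_m\pi(\zeta_m)$, for every $y$.

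Let $z_0=\varrho_0\sim N(0,1)$. A Borel map turns $z_0$ into $r+1$ independent uniform variables. Use the first $r$ to generate independent $\zeta_m=\zeta_m(z_0)$ with density $\pi$. Apply a conditional quantile transform to the last one to obtain a Borel function $W=W(z_0,z_v)$ such that $(\zeta,W)$ has density $D(\cdot\mid y)$ given $z_v=y$. Define
$$z_m=\zeta_m(z_0)+\varrho_m\quad(1\le m\le r),\qquad z_\ell=W(z_0,z_v)+\varrho_\ell,\qquad z_i=\varrho_i\quad(i\in\mathcal U\setminus\{\ell\}).$$
This model satisfies Assumption 2. Its latents even have exponential tails.

*Step 3: a characteristic function.* We have $\mathbb E\cos(z_v\sqrt M)=e^{-M\theta_v/2}$, and $\int e^{\mathrm i\omega w}\pi^{(n)}(w)\,dw=(-\mathrm i\omega)^n\hat\pi(\omega)$. The bound in Step 2 justifies integrating term by term, which gives
$$\mathbb E\,e^{\mathrm i\omega(W+\sum_ma_m\zeta_m)}=\hat\pi(\omega)\prod_m\hat\pi(\omega a_m)\,\exp\Big(-\epsilon\omega^2\sum_ma_me^{-m\theta_v/2}\Big).$$

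Let $T=\mathcal U\setminus\{v\}$. For $\beta\in[0,\infty)^T$ with $\beta_\ell=1$, put
$$Y=\sum_{m=1}^ra_mz_m+\sum_{i\in T}\sqrt{\beta_i}\,z_i.$$
The characteristic function of $Y$ is a factor common to all domains, multiplied by
$$\exp\Big(-\frac{\omega^2}{2}\Big[\sum_{i\in T}\beta_i\theta_i+2\epsilon\sum_ma_me^{-m\theta_v/2}\Big]\Big).$$
Set $C_m=\big(e^{-m\theta_v^{(j)}/2}-e^{-m\theta_v^{(1)}/2}\big)_{j=2}^k$. Then $Y$ is invariant provided that
$$\sum_{i\in T}\beta_i\Delta_i+2\epsilon\sum_{m=1}^ra_mC_m=0. \tag{7}$$

*Step 4: solving (7).* Condition on the variances of node $v$, which are almost surely distinct. Since $k\ge r+1$, the Vandermonde determinant shows that $C_1,\dots,C_r$ are linearly independent. Let $\Pi$ be the quotient map by their span. Its range has dimension $k-1-r=|\mathcal U|-2$, which is less than $|T|$.

By Lemma 2, with positive probability some nonzero $\beta\ge0$ has $\sum_i\beta_i\Delta_i\in\operatorname{span}(C_1,\dots,C_r)$. The vectors $\Delta_i$, $i\in T$, are i.i.d. By symmetry, with positive probability such a $\beta$ exists with $\beta_\ell>0$. Rescale it so that $\beta_\ell=1$, and choose the $a_m$ to satisfy (7). ∎

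### A.3 Interpolated Domains

**Proof of Theorem 4.** The map $\varrho\mapsto z$ is a Borel bijection, and $g$ is injective. Therefore
$$R_j(x)\propto\prod_{i\in I_j}\exp\big(\eta_i^{(j)\top}\tau_i(\varrho_i)\big).$$
Under $P_{j,s}$ the noises are thus independent. Node $i\in I_j$ has parameter $s\eta_i^{(j)}$, and the other noises keep their observational laws. Second moments are finite, because $R_j^{\,s}\le1+R_j$.

Fix $\ell\in\mathcal U$ and a domain $j$ with $\ell\in I_j$. Condition on all parameters except $\eta=\eta_\ell^{(j)}$, which still has a density. Consider
$$y=\big(z_1,\dots,z_{\ell-1},\,q_\ell(z_{\mathrm{Pa}(\ell)})\big).$$
This vector is square integrable, since its last entry is $z_\ell-\varrho_\ell$. Its law under $P_{j,s}$ does not involve $\eta$.

Let $\mathcal F$ be the span of the constant function and the functions $s\mapsto\operatorname{Cov}_{j,s}(y_b,y_c)$ on $[0,1]$. This space is finite-dimensional, and it depends on neither $\eta$ nor $a$. For $a$ as in (4),
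$$\operatorname{Var}_{j,s}(a^\top z)=v_\ell(s\eta)+\operatorname{Var}_{j,s}(B_a),$$
and the last term belongs to $\mathcal F$. If any such $a$ satisfies Constraint 4, then
$$\big(s\mapsto v_\ell(s\eta)\big)\in\mathcal F. \tag{8}$$

We show that (8) holds only for a null set of $\eta$. The function $v_\ell$ is a rational expression in Laplace transforms with positive denominator, so it is analytic on $E_\ell$. Write its Taylor expansion at $0$ as $\sum_nV_n(\eta)$, with $V_n$ homogeneous of degree $n$. Since $v_\ell$ is not a polynomial, infinitely many $V_n$ are nonzero. The space $\mathcal F$ contains only finitely many monomials. So we can choose $n$ with $V_n\not\equiv0$ and $s^n\notin\mathcal F$.

Point evaluations span the dual of any finite-dimensional space of functions. Hence there are finitely many points $s_b\in[0,1]$ and reals $c_b$ such that
$$\sum_bc_bF(s_b)=0\quad\text{for all }F\in\mathcal F,\qquad\sum_bc_bs_b^n=1.$$
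The function $\eta\mapsto\sum_bc_bv_\ell(s_b\eta)$ is analytic on the convex set $E_\ell$. Its Taylor term of degree $n$ is $V_n\not\equiv0$, so its zero set is null. Every $\eta$ satisfying (8) lies in this zero set.

Thus, almost surely, no $a$ with last nonzero index $\ell$ satisfies Constraint 4. A union over $\ell\in\mathcal U$ finishes the proof. ∎

### A.4 Random Perturbations

The next lemma serves both Theorem 5 and Theorem 7. Let $P$ and $Q$ be laws on $\mathbb R^d$. Let $\chi_n$ be Borel functions with $|\chi_n|\le2$ and $\mathbb E_Q\chi_n=0$. For a random coefficient sequence $\xi$, put $Q_\xi=(1+\sum_n\xi_n\chi_n)Q$.

Let $\{\gamma_w:w\in\mathbb R^m\}$ be real Borel functions such that, on each bounded set of parameters,
$$\int|\gamma_w-\gamma_{w'}|\,d(P+Q)\le C\|w-w'\|.$$
Call $w$ *rich* if the sequences $\big(\mathbb E_Q[e^{\mathrm i\omega\gamma_w}\chi_n]\big)_{n\ge1}$, for $\omega\in\mathbb Q$, span an infinite-dimensional space.

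**Lemma 3.** *Almost surely, there is no rich $w$ for which $\gamma_w$ has the same law under $P$ and $Q_\xi$.*

*Proof.* Let $w$ be rich. Taking real and imaginary parts, we find $\psi_0,\dots,\psi_m\in\Psi$ and indices $n_0,\dots,n_m$ such that the matrix
$$M(w)=\big(\mathbb E_Q[\psi_b(\gamma_w)\chi_{n_c}]\big)_{b,c=0}^m$$
is invertible. There are countably many choices of tests and indices, so it suffices to treat one.

Condition on all other coefficients, and write $\theta=(\xi_{n_0},\dots,\xi_{n_m})$. Define
$$F_b(w,\theta)=\mathbb E_{Q_\xi}\psi_b(\gamma_w)-\mathbb E_P\psi_b(\gamma_w).$$
This map is affine in $\theta$, so it extends to all $\theta\in\mathbb R^{m+1}$. It is locally Lipschitz, and $D_\theta F=M(w)$ is continuous. Equality of the two laws implies $F(w,\theta)=0$. By Lemma 1, the values of $\theta$ for which this happens at some $w$ with $M(w)$ invertible form a null set. ∎

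To verify richness, we use an elementary fact. Let
$$\Phi(y)=\sum_bc_be^{\mathrm i\omega_by} \tag{9}$$
be a finite sum with distinct $\omega_b>0$. If $\Phi$ is constant on an uncountable subset of $\mathbb R$, then it is constant everywhere by analyticity, and so every $c_b=0$.

**Proof of Theorem 5.** Fix $\ell\in\mathcal U$ and $j$ with $\ell\in I_j$. Condition on all coefficient sequences except that of $(\ell,j)$. Let $P=P_1$. Let $Q$ be the law of $z$ in domain $j$ when the noise of node $\ell$ has the unperturbed law $\nu=\nu_\ell^{(j)}$. With $\chi_n=\phi_n(\varrho_\ell)-\int\phi_n\,d\nu$, we have $P_j=Q_\xi$.

Take $\gamma_w=a^\top z$ as in (4), with $w=(a_1,\dots,a_{\ell-1})$. The Lipschitz condition holds by Assumption 2, because $Q\le2P_j$.

We claim that every $w$ is rich. By independence,
$$\mathbb E_Q[e^{\mathrm i\omega\gamma_w}\chi_n]=\mathbb E_Q[e^{\mathrm i\omega B_a}]\int e^{\mathrm i\omega\varrho}\Big(\phi_n(\varrho)-\int\phi_n\,d\nu\Big)\,d\nu(\varrho).$$
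The first factor is nonzero for all small $\omega>0$. Suppose there were a nontrivial linear relation among the sequences with such rational $\omega$. It would give a function $\Phi$ as in (9), with coefficients not all zero, such that
$$\int\Big(\Phi-\int\Phi\,d\nu\Big)\phi_n\,d\nu=0\qquad\text{for all }n.$$
Then $\Phi$ is constant $\nu$-almost everywhere. As $\nu$ is non-atomic, $\Phi$ is constant on an uncountable set, which is a contradiction.

By Lemma 3, almost surely no invariant $a$ has last nonzero index $\ell$. A union over $\ell\in\mathcal U$ finishes the proof. ∎

### A.5 General Distributions

**Proof of Theorem 6.** Fix $\ell\in\mathcal U$, and consider the affine space $\{a:a_\ell=1\}$, of dimension $d-1$. For $j=2,\dots,d+1$, set
$$F_j(a,b)=\max_{z\in K_j}a^\top z+a_{\mathcal U}^\top b_j-\max_{z\in K_1}a^\top z.$$
The map $F$ is locally Lipschitz, because the $K_j$ are compact. Its Jacobian in $b$ is continuous and has rank $d$, since its rows are copies of $a_{\mathcal U}\neq0$ in disjoint blocks.

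If $a^\top z$ satisfies Constraint 5, then $F(a,b)=0$. By Lemma 1, almost surely no such $a$ exists. Constraint 5 is preserved under nonzero scaling, so a union over $\ell$ excludes every $a$ with $a_{\mathcal U}\ne0$. ∎

**Proof of Theorem 7.** Fix one of the countably many encoder families and one output coordinate $i$. Apply Lemma 3 with
$$P=P_1,\qquad\chi_n=\phi_n-\mathbb E_Q[\phi_n\mid z_{\mathcal S}],\qquad\gamma_w=(f_w\circ g)_i.$$
Its Lipschitz condition follows from Constraint 6 and $\mathbb E\|x\|<\infty$. For the first assertion, it suffices to show that $w$ is rich whenever $\gamma_w(z)\neq\gamma_w(z')$ for some $z,z'\in\mathcal O$ with $z_{\mathcal S}=z'_{\mathcal S}$.

Consider a linear relation among the sequences with rational $\omega>0$. It gives a function $\Phi$ as in (9) such that, for all $n$,
$$0=\mathbb E_Q[\Phi(\gamma_w)\chi_n]=\mathbb E_Q\Big[\big(\Phi(\gamma_w)-\mathbb E_Q[\Phi(\gamma_w)\mid z_{\mathcal S}]\big)\phi_n\Big].$$
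Hence $\Phi\circ\gamma_w$ agrees with a function of $z_{\mathcal S}$ at Lebesgue-almost every point of $\mathcal O$.

Fix $\alpha\in[0,1]$, and put $\delta=\alpha(z'-z)$. Then $\delta_{\mathcal S}=0$, and $z+\delta\in\mathcal O$ by convexity. So $\Phi(\gamma_w(y+\delta))=\Phi(\gamma_w(y))$ for almost every $y$ near $z$. By continuity, the equality also holds at $y=z$.

Thus $\Phi\circ\gamma_w$ is constant on the segment from $z$ to $z'$. The image of this segment under $\gamma_w$ is a nondegenerate interval, so all coefficients of $\Phi$ vanish. The sequences are linearly independent, and $w$ is rich. This proves that $\hat z_{\hat{\mathcal S}}=u(z_{\mathcal S})$ on $\mathcal O$.

For the second assertion, suppose that $|\hat{\mathcal S}|=|\mathcal S|$ and that $f\circ g(\mathcal O)$ is convex. By (1), $f\circ g$ is injective on $\mathcal O$. For fixed $z_{\mathcal S}$, the remaining $|\mathcal U|$ code coordinates are therefore a continuous injective function of $z_{\mathcal U}$. By invariance of domain, their image $U(z_{\mathcal S})$ is open in $\mathbb R^{|\mathcal U|}$.

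For any value $c$ of $u$, the slice of $f\circ g(\mathcal O)$ at $\hat z_{\hat{\mathcal S}}=c$ is the disjoint union of the nonempty open sets $U(z_{\mathcal S})$ over $z_{\mathcal S}\in u^{-1}(c)$. The slice is convex, hence connected. So $u^{-1}(c)$ is a single point. ∎
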